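# A SHORT PROOF OF THE ORACLE CHARACTERIZATION OF DECOMPOSITION ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal causal discovery can be scaled by screening candidate edges and testing the survivors in blocks. The main theorem for one such method, VL-PCMCI, classifies its errors under a perfect test: missed edges were never given a final test, and spurious edges were tested without a separating set. This paper proves that theorem at full strength by one chain of two implications, with no lemma and with faithfulness used only for adjacent variables. The gain is modest, because the original proof is already short and rests on the same two facts. We show that neither fact can be removed: on the tests actually run, each is equivalent to one clause of the theorem. The Markov condition is a hypothesis of the theorem, but we also derive it from the structural equations when the process is generated by its noise.

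## 1 INTRODUCTION

Constraint-based discovery decides each candidate edge by a conditional-independence (CI) test. VL-PCMCI (Anonymous, 2027) makes this affordable for very large systems by restricting both the candidates it tests and the variables it conditions on. Theorem 1 of that paper says that, with a perfect test, these two restrictions account for every error.

The original proof treats three classes of tested candidates in turn: true edges, separated non-edges and unseparated non-edges. It then addresses the adaptive choice of conditioning sets. The theorem needs less. For every candidate $e$ that receives a final test,

$$e \text{ is a true edge}\ \overset{\text{faithfulness}}{\Longrightarrow}\ e \text{ is accepted}\ \overset{\text{Markov}}{\Longrightarrow}\ e \text{ is not separated}. \tag{1}$$

The first arrow locates the false negatives, and the second locates the false positives.

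The contributions are threefold:

1. **A shorter proof.** The chain (1) gives the whole theorem. It is a reduction of the original argument, and no new proof idea is claimed for it.
2. **A limit to further reduction.** Each arrow is equivalent to the clause it proves. A four-series example shows the first clause failing when paths cancel.
3. **A direct proof of the Markov condition.** For processes generated by their noise, the second arrow follows from the structural equations without densities, moral graphs or truncation of the infinite past. The main theorem does not depend on this supplement.

## 2 TEMPORAL CAUSAL DISCOVERY WITH A PERFECT TEST

The time-series graph $\mathcal G$ has a node for each variable $X^i_t$, with $1\le i\le N$ and $t\in\mathbb Z$. A *candidate* $e=(i,j,\tau)$, with $1\le\tau\le L$, has two *ends*: the source $X^i_{t-\tau}$ and the target $X^j_t$. It belongs to the set $E^\star$ of true edges if $\mathcal G$ has an arrow from the source to the target.

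An interior node of a path is a *collider* if both adjacent arrows of the path point into it. The path is *open* given a set $Z$ if its interior non-colliders lie outside $Z$ and each of its colliders is an ancestor of a member of $Z$. Every node counts as its own ancestor. Two nodes outside $Z$ are *d-separated* by $Z$ if no open path joins them.

**Perfect tests.** A perfect test reports dependence exactly when the two ends are dependent given the conditioning set. Its p-values can be taken to be 0 for dependence and 1 for independence, so a Benjamini–Hochberg step at a level in $(0,1)$ changes no decision.

## 3 VL-PCMCI: WHAT THE PROOF USES

VL-PCMCI screens the candidates by lagged correlation and partitions the series into blocks. It tests the surviving candidates inside each block, and then handles those between blocks by one of two options. *Cross-block refinement* tests all of them. *Block merging* tests those whose blocks it merges.

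Fix a run with either option. The last test of a candidate is its *final test*. Let $C$ be the set of candidates that have one, and let $Z_e$ be the finite conditioning set used in it. This set contains neither end of $e$: the target's conditions precede the target and omit the source, and the source's conditions precede the source. Call $e\in C$ *separated* if $Z_e$ d-separates its ends.

The algorithm outputs the candidates that their final tests accept. With a perfect test, the output is therefore by definition

$$\hat E=\{e\in C:\ \text{the ends of } e \text{ are dependent given } Z_e\}. \tag{2}$$

## 4 WHY ARE THERE ONLY TWO KINDS OF ERROR?

The hypotheses are those of Anonymous (2027). Proofs are in Section A.

**Assumption 1** (Structural time-series model)**.** The process is stationary, has finite second moments, and solves $X^j_t=f_j(\mathcal P_j,\varepsilon^j_t)$. The parents $\mathcal P_j$ lie at lags $1,\dots,L$, every series is observed, and the noise terms are mutually independent and identically distributed over time. For distinct nodes $x,y$ and a finite set $Z$ containing neither:

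- *Markov condition:* if $Z$ d-separates $x$ and $y$, they are independent given $Z$.
- *Faithfulness:* if $x$ and $y$ are independent given $Z$, then $Z$ d-separates them.

The Markov condition is stated in its d-separation form, as the original proof uses it.

### 4.1 TWO REQUIREMENTS

A run has **screening recall** if all true edges survive the screen and lie in $C$. It has **separating sets** if all members of $C\setminus E^\star$ are separated.

**Theorem 1** (Oracle characterization, Anonymous, 2027; proof in Section A.1)**.** *Let Assumption 1 hold, and run VL-PCMCI with a perfect test and either cross-block option.*

*(a) A false negative is a true edge with no final test: the screen dropped it or, under block merging, its blocks were not merged.*

*(b) A false positive is a non-edge that has a final test and is not separated.*

*(c) If the run has screening recall and separating sets, then $\hat E=E^\star$.*

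The proof applies faithfulness only to the ends of true edges, a condition known as *adjacency-faithfulness* (Ramsey et al., 2006). The original proof also shows that every unseparated non-edge in $C$ is accepted. The theorem does not assert this converse, but it is not lost: full faithfulness reverses the second arrow of (1).

### 4.2 WHY NEITHER STEP CAN BE REMOVED

**Proposition 1** (Necessity of both steps; proof in Section A.1)**.** *Fix any process, any time-series graph and any run with a perfect test, assuming neither the Markov condition nor faithfulness. Clause (a) of Theorem 1 holds if and only if every true edge $e\in C$ has dependent ends given $Z_e$. Clause (b) holds if and only if every separated $e\in C$ has independent ends given $Z_e$.*

Any proof of Theorem 1 thus establishes exactly the instances of faithfulness and of the Markov condition that (1) invokes. These instances are given by hypothesis, so no intermediate result remains to be bypassed.

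**Failure mode analysis.** Remark 1 of Anonymous (2027), written about a particular generator, says that exact cancellations matter only for the converse above. That does not extend to general linear systems, where cancellations can break clause (a) itself.

**Proposition 2** (Counterexample without faithfulness; proof in Section A.2)**.** *There is a stable Gaussian VAR with four series that satisfies all of Assumption 1 except faithfulness, and on which a true edge passes the population screen but is rejected by its perfect final test.*

### 4.3 WHEN THE MARKOV CONDITION NEED NOT BE ASSUMED

Write $X_v$ and $\varepsilon_v$ for the variable and the noise at node $v$, and take the functions $f_j$ to be measurable. Call the process *generated by its noise* if each $X_v$ is almost surely a measurable function of the noise terms at the ancestors of $v$. Every stable linear VAR qualifies, by its moving-average expansion.

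**Proposition 3** (Markov condition from the structural equations; proof in Section A.3)**.** *If a process solves the structural equations with mutually independent noise terms and is generated by its noise, then it satisfies the Markov condition.*

The proof divides the noise between two parties, one for $x$ and one for $y$. They announce the members of $Z$ in time order, each using only its own noise and earlier announcements. No such announcement makes their noises conditionally dependent.

Some condition on the infinite past is needed. The equations $X^1_t=X^1_{t-1}$ and $X^2_t=X^2_{t-1}$ are solved by setting every variable equal to a single fair coin. The two series are then dependent, although no path joins them.

## 5 RELATED WORK

**Oracle correctness.** That the Markov condition and adjacency-faithfulness govern edge decisions is classical (Spirtes et al., 2000; Ramsey et al., 2006). The same reasoning underlies the consistency of PCMCI (Runge et al., 2019) and the exactness of pruning in CEDAR (Fesanghary, 2026, Prop. 3). Those results must also show that particular conditioning sets separate, whereas Theorem 1 leaves this as a condition. The closest argument is that of Anonymous (2027, Section B.1), the only earlier proof of Theorem 1 known to us, and it contains both arrows of (1). Teh et al. (2024) derive necessary and sufficient correctness conditions for constraint-based algorithms. Proposition 1 is an elementary statement of that kind.

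**Markov properties.** For finite graphs, the soundness of d-separation is standard (Lauritzen et al., 1990). On infinite time-series graphs it was proved by Thams et al. (2022) for stable Gaussian VARs, and by Hochsprung et al. (2024) for much more general stochastic difference equations. No novelty is claimed for the statement of Proposition 3.

**Splitting the noise.** The proof of Proposition 3 combines known ideas. Arguments at the level of the noise go back at least to Pearl & Dechter (1996). Fritz & Klingler (2023) express d-separation as disconnection after cutting at $Z$, and unblocked ancestors appear in Zhang et al. (2026). Shortening an open walk to an open path is a standard step. The announcement argument is the rectangle property of communication protocols (Kushilevitz & Nisan, 1997), written with the rules of conditional independence (Dawid, 1979).

## 6 DISCUSSION AND LIMITATIONS

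Theorem 1 depends on VL-PCMCI only through (2) and the description of which candidates are tested. The chain (1) therefore applies to any method that lets one final CI test decide each candidate, however that test is chosen.

**Limitations.** The simplification consists of removing the division into three classes, the converse and the separate treatment of adaptivity. It falls short of a conceptually different proof. Proposition 1 explains why there is little room for one, but it is not a formal lower bound on proof length. Nothing here concerns finite samples or shows that a given run meets the two requirements.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a human referee or a proof assistant.

## REPRODUCIBILITY STATEMENT

Section A proves every numbered result, using only the definitions above and elementary properties of conditional independence. No experiment or numerical computation is involved.

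## APPENDIX

## A PROOFS FOR SECTION 4

### A.1 ORACLE RESULTS

*Proof of Theorem 1.* A single arrow has no interior node, so it is an open path. Hence, for $e\in C$, Equation (2) gives

$$e\in E^\star\ \Longrightarrow\ e\in\hat E\ \Longrightarrow\ e \text{ is not separated},$$

by faithfulness and the Markov condition respectively. The first implication puts every false negative outside $C$, which is (a). The second, with $\hat E\subseteq C$, is (b). Screening recall excludes the errors in (a), and separating sets exclude those in (b), which gives (c). □

*Proof of Proposition 1.* Clause (a) says that $E^\star\cap C\subseteq\hat E$. No true edge is separated, so clause (b) says that no separated candidate lies in $\hat E$. Substituting (2) gives both equivalences. □

### A.2 FAILURE MODE ANALYSIS

*Proof of Proposition 2.* With independent standard normal noise, let

$$S_t=\varepsilon^S_t,\qquad U_t=S_{t-1}+\varepsilon^U_t,\qquad W_t=S_{t-1}+\varepsilon^W_t,\qquad Y_t=S_{t-2}-U_{t-1}+W_{t-1}+\varepsilon^Y_t .$$

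Then $Y_t=\varepsilon^S_{t-2}-\varepsilon^U_{t-1}+\varepsilon^W_{t-1}+\varepsilon^Y_t$. The system has no feedback, so it is stable, and it satisfies the Markov condition by Proposition 3.

The only candidates whose ends share a noise term are the five true edges. Their correlations are:

| $S_{t-1}\to U_t$ | $S_{t-1}\to W_t$ | $S_{t-2}\to Y_t$ | $W_{t-1}\to Y_t$ | $U_{t-1}\to Y_t$ |
|---|---|---|---|---|
| $1/\sqrt2$ | $1/\sqrt2$ | $1/2$ | $1/\sqrt2$ | $0$ |

With $L=2$ and threshold $0.1$, the population screen keeps exactly the first four. Run two refinement passes with one series per block, conditioning cap 6 and no added own lags. Each pass conditions on the previously accepted parents of both ends, omitting the source itself.

The first pass has empty conditioning sets and accepts all four edges. The second therefore tests $S_{t-2}\to Y_t$ given $W_{t-1}$ alone. Since $Y_t-W_{t-1}=\varepsilon^Y_t-\varepsilon^U_{t-1}$ is independent of $(S_{t-2},W_{t-1})$, this final test reports independence and the true edge is dropped. □

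### A.3 THE MARKOV CONDITION

*Proof of Proposition 3.* Let the finite set $Z$ d-separate $x$ and $y$. All σ-fields are completed by null sets. For a node $v$, let $A(v)$ be the set of nodes that reach $v$ by a directed path, possibly of length zero, that meets $Z$ at most in $v$. In particular, $A(v)\cap Z\subseteq\{v\}$.

*Step 1: $X_v$ is a function of the noise on $A(v)$ and of the variables in $Z$ strictly earlier than $v$.*

If no member of $Z$ is strictly earlier than $v$, then $A(v)$ contains every ancestor of $v$, and the claim is the hypothesis. Since $Z$ is finite, this covers all sufficiently early times. The rest follows from the structural equation by induction on time, because each parent $p$ of $v$ either lies in $Z$ or satisfies $A(p)\subseteq A(v)$.

*Step 2: the noise splits in two.*

Link two members $u,v$ of $V=\{x,y\}\cup Z$ when $A(u)\cap A(v)\neq\emptyset$, and let $K$ be the connected component of $x$. We claim that $y\notin K$.

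Otherwise there is a chain of distinct linked nodes $x=v_0,\dots,v_m=y$ whose interior members lie in $Z$. Choose $w_k\in A(v_{k-1})\cap A(v_k)$. Since $v_{k-1}\ne v_k$, we have $w_k\notin Z$. Concatenate the corresponding directed paths

$$v_{k-1}\leftarrow\cdots\leftarrow w_k\to\cdots\to v_k,\qquad k=1,\dots,m.$$

In the resulting walk, the junctions $v_1,\dots,v_{m-1}$ are colliders in $Z$, and every other interior position is a non-collider outside $Z$. The walk is therefore open, with the definition of Section 2 applied position by position.

Take a shortest open walk from $x$ to $y$. If it visits a node $u$ twice, delete the stretch between the visits. Only the merged position needs checking, and only if it is interior.

- If it is a non-collider, a retained arrow points out of $u$. Then $u$ was a non-collider at one of the two visits, so $u\notin Z$.
- If it is a collider, the old walk arrived at the first visit along an arrow into $u$. It cannot return to $u$ by following arrows forward only, since time increases along them. It therefore reaches a collider from $u$ by a directed path, possibly of length zero. So $u$ is an ancestor of a member of $Z$.

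In both cases the shorter walk is open, which is impossible. The shortest open walk is thus a path, contradicting d-separation. This proves $y\notin K$.

Let $\mathcal A$ be generated by the noise on $\bigcup_{v\in K}A(v)$, and $\mathcal B$ by the noise on $\bigcup_{v\in V\setminus K}A(v)$. These node sets are disjoint, so $\mathcal A$ and $\mathcal B$ are independent.

*Step 3: revealing $Z$ preserves independence.*

Recall that $\mathcal A\perp\mathcal B\mid\mathcal M$ is symmetric in $\mathcal A$ and $\mathcal B$, and holds exactly when $P(B\mid\mathcal A\vee\mathcal M)$ is $\mathcal M$-measurable for every $B\in\mathcal B$.

List $Z$ in time order as $z_1,\dots,z_n$, and put $\mathcal M_k=\sigma(X_{z_1},\dots,X_{z_k})$. We show by induction that $\mathcal A\perp\mathcal B\mid\mathcal M_k$. Step 2 gives the case $k=0$. For $k\ge1$, suppose by symmetry that $z_k\in K$. Step 1 gives $\mathcal A\vee\mathcal M_k=\mathcal A\vee\mathcal M_{k-1}$. So for $B\in\mathcal B$,

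$$P(B\mid\mathcal A\vee\mathcal M_k)=P(B\mid\mathcal A\vee\mathcal M_{k-1}).$$

The right side is $\mathcal M_{k-1}$-measurable by the induction hypothesis, and hence $\mathcal M_k$-measurable.

It follows that $\mathcal A\vee\mathcal M_n$ and $\mathcal B\vee\mathcal M_n$ are independent given $\mathcal M_n$. By Step 1, $X_x$ is measurable with respect to the first and $X_y$ with respect to the second. □
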